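# Byzantine-Resilient Gradient Coding with Near-Linear Uplink Overhead for Every Regular Data Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main node must recover the exact sum of $p$ partial gradients from $n$ workers, up to $s$ of which are malicious, when every sample is stored by $\rho=s+u$ workers. For arbitrary assignments of this kind, the known bounds on the uplink overhead are $(n-\rho+2)(s+1-u)\lceil\log_2p\rceil$ field symbols or more. We give a deterministic linear scheme, over any field with more than $n$ elements, with overhead $2(s+1-u)\lceil\log_2p\rceil+O(n\log^3\rho)$ and at most $s+1-u$ local gradient computations. A further $(s+1-u)(\rho-2)$ symbols reduce the number of local computations to $\lfloor s/u\rfloor$. For $\rho=s+1$ and $p\ge\max\{n^2,2^{10}\}$, we prove a converse that matches up to a factor $O(\log^3\rho)$: on some assignment, every deterministic linear scheme that starts from a gradient code and uses at most $s$ local computations has overhead $\Omega(n+s\log p)$.

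## I. Introduction

In distributed gradient descent, a *main node* spreads a dataset of $p$ samples over $n$ *workers* and adds up the gradients they return. One worker that sends arbitrary values can make the sum useless. Robust aggregation rules limit the damage [1], but they only approximate the gradient.

Exact recovery requires redundancy. Gradient coding [2] tolerates $s$ missing responses by storing each sample at $s+1$ workers. DRACO [3] tolerates $s$ false responses with replication $2s+1$. Hofmeister, Maßny, Yaakobi and Bitar [4] showed that replication $\rho=s+u$ suffices for every $u\ge1$ if the main node may question the workers and compute $\lfloor s/u\rfloor$ partial gradients itself. Their scheme needs a fractional repetition assignment, in which workers with identical data can be compared directly.

Jain, Maßny, Hofmeister, Yaakobi and Bitar [5] extended the approach to every regular assignment. With $r=n-\rho$, their main theorem gives $s+1-u$ local computations and an overhead of
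$$(r+2)(s+1-u)\lceil\log_2p\rceil \tag{1}$$
symbols. Rajesh, Karamchandani and Prabhakaran [6] studied general assignments when every individual result must be recovered. Most recently, Wüllner, Hofmeister and Maßny [7] achieved $\lfloor s/u\rfloor$ local computations for the sum under every regular assignment, with a worst-case uplink bound of $n(s+1-u)\lceil\log_2p\rceil$ symbols. They list lower bounds on the overhead as an open problem. The bounds in [5] and [7] are products of three factors, because each malicious worker can trigger a binary search over the samples in which almost all workers take part.

In this work, we replace the product by a sum. We first narrow an inconsistency down to two workers *before* searching over the samples, which separates $n$ from $\log p$. We then share the cost of this narrowing among many malicious workers, which separates $n$ from $s$ up to logarithmic factors. For example, for $u=1$, $s=n/2$ and $p$ polynomial in $n$, the bound drops from $\Theta(n^2\log n)$ to $O(n\log^3n)$, with the same replication and the same number of local computations. For $u=1$ and $p\ge\max\{n^2,2^{10}\}$, we also show that the result is nearly optimal, in the worst case over assignments, among deterministic linear schemes with at most $s$ local computations.

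Several ingredients are inherited. The gradient code is that of [3], [5], and we view it through parity checks and puncturing as in [7]. The binary search between two workers and the voting rule come from [4]; see [8] for the former in refereed delegation, and [7] for the latter under general assignments. Tracing a fault to a pair of parties is also the principle behind player elimination and dispute control in multiparty computation [9], [10]. The new ingredients are a halving step that keeps the evidence against many workers at once (Lemma 3) and the weighted amortization built on it (Lemmas 5 and 6).

## II. Problem Setting

*Notation.* We write $[a]=\{1,\dots,a\}$. Gradients are column vectors, and words in $\mathbb F^n$ are row vectors indexed by the workers. The weight of a word is its number of nonzero entries. Proofs that do not follow their statements are in the appendix.

We use the model of [4], [5]. Let $\mathbb F$ be a finite or infinite field with more than $n$ elements. The partial gradients are the columns of $\mathbf G=(\mathbf g_1,\dots,\mathbf g_p)\in\mathbb F^{d\times p}$, and the full gradient is $\mathbf g=\sum_i\mathbf g_i$. An assignment matrix $\mathbf A\in\{0,1\}^{n\times p}$ specifies the *holders* $\mathcal H_i=\{j:\mathbf A_{j,i}=1\}$ of sample $i$, who can compute $\mathbf g_i$. The assignment is *regular*, written $\mathbf A\in\mathcal R_\rho$, if $|\mathcal H_i|=\rho$ for all $i$ and every worker holds a sample. Throughout, $s\ge1$, $\rho=s+u\le n$ and $r=n-\rho$.

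**Definition 1** ($s$-BGC scheme [4], [5]). A Byzantine-resilient gradient coding scheme has three stages.

- Worker $j$ is asked for its *initial response*, column $j$ of $\mathbf Z=\mathbf G\mathbf W$. Here $\mathbf W\in\mathbb F^{p\times n}$ is a gradient code: $\mathbf W_{i,j}=0$ for $j\notin\mathcal H_i$, and any $n-s$ columns of $\mathbf W$ have the all-one vector in their span. The received matrix is $\widetilde{\mathbf Z}$.
- The main node deterministically and adaptively asks workers for functions of their partial gradients, each consisting of a prescribed number of field symbols. It may also compute partial gradients locally.
- The main node outputs $\mathbf g$. The output must be correct for every $\mathbf G$ whenever at most $s$ workers answer arbitrarily.

The scheme is *linear* if every requested symbol is a linear function of the worker's partial gradients. The coefficients may depend on earlier responses in any way.

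**Definition 2** (Figures of merit [4], [5]). The number of *local computations* $c$ and the *communication overhead* $\kappa$ are the worst-case numbers of partial gradients computed by the main node and of symbols sent by the workers in the second stage.

## III. Scheme Construction for Arbitrary Allocations

The main node eliminates workers that it has proved malicious until it can decode the initial responses. To find them, it turns violated parity checks on many workers into violated parity checks on fewer workers.

Consider first $d=s=u=1$ and $n=4$. For $j<k$, let $\varphi_{jk}$ be a fixed nonzero multiple of the sum of the partial gradients held by the pair $\{j,k\}$. In the code below, worker $j$ sends $\sum_{k>j}\varphi_{jk}-\sum_{k<j}\varphi_{kj}$, so honest responses add up to zero. Suppose the received responses do not, and that this persists when the workers are asked to leave out $\varphi_{34}$.

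Every remaining sample has a holder in the *committee* $\{1,2\}$. The committee can therefore reproduce the answer $-\varphi_{13}-\varphi_{23}$ of worker 3. If it contradicts that answer, worker 4 is no longer needed. One more symbol from worker 3 reduces the conflict to the pair $\{1,3\}$ or $\{2,3\}$. Only then does the search over the samples begin, with two participants.

The general construction achieves the following.

**Theorem 1.** *Let $1\le u\le s+1$, $\mathbf A\in\mathcal R_{s+u}$ and $\Lambda=\lceil\log_2\rho\rceil+1$. There is a linear $s$-BGC scheme with $c\le s+1-u$ and*
$$\kappa\le2(s+1-u)\lceil\log_2p\rceil+\min\big\{(s+1-u)(7r+2),\ 504\,n\Lambda^3\big\}. \tag{2}$$
*With at most $(s+1-u)(\rho-2)$ additional symbols, the scheme achieves $c\le\lfloor s/u\rfloor$.*

For $u=1$ the two bounds on $c$ coincide, so the additional symbols are not needed.

### A. Construction of the Encoding and the Decoder

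Fix distinct nonzero points $\omega_1,\dots,\omega_n\in\mathbb F$. For a word $\mathbf y$ and a polynomial $f$, define
$$\langle\mathbf y,f\rangle=\sum_jy_jf(\omega_j),\qquad f*\mathbf y=\big(f(\omega_j)y_j\big)_{j\in[n]}.$$
Both operations act on matrices row by row. For $\mathcal X\subseteq[n]$, let $f_{\mathcal X}=\prod_{j\in\mathcal X}(x-\omega_j)$. The generalized Reed–Solomon code
$$\mathcal C_L=\{\mathbf y:\langle\mathbf y,f\rangle=0\text{ whenever }\deg f<L\}$$
has three standard properties.

- **(F1)** A word of $\mathcal C_L$ of weight at most $L$ is zero.
- **(F2)** Any word can be moved into $\mathcal C_L$ by changing only its entries in any $L$ prescribed positions.
- **(F3)** If $\mathbf y\in\mathcal C_L$ and $\deg f\le L-L'$, then $f*\mathbf y\in\mathcal C_{L'}$.

The first two hold because Vandermonde matrices are invertible, and the third follows from the definition.

For $j\in\mathcal H_i$, set
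$$\mathbf W_{i,j}=\prod_{k\in\mathcal H_i\setminus\{j\}}(\omega_j-\omega_k)^{-1},$$
and set all other entries to zero. Up to scaling of the columns, this is the matrix used in [5]. By Lagrange interpolation, if $\deg f\le\rho-1$, then $\langle\mathbf W_{i,\cdot},f\rangle$ is the coefficient of $x^{\rho-1}$ in $f$. Hence the rows of $\mathbf W$ lie in $\mathcal C_{\rho-1}$, and
$$\langle\mathbf Z,f\rangle=\mathbf g\quad\text{for every monic $f$ of degree }\rho-1. \tag{3}$$
Such an $f$ can vanish at any $s$ prescribed points, so $\mathbf W$ is a gradient code.

Let $\mathcal E$ be the set of eliminated workers, which will only ever contain malicious workers. The other workers are *active*. Put
$$L_{\mathcal E}=\rho-1-|\mathcal E|,\qquad\mathbf Y=f_{\mathcal E}*\widetilde{\mathbf Z}.$$
A set $\mathcal D$ of active workers is *correcting* if every row of $\mathbf Y$ can be moved into $\mathcal C_{L_{\mathcal E}}$ by changing only entries in $\mathcal D$. Let $w$ be the least size of a correcting set. By (F3), if $\mathcal D$ is correcting and a further set $\mathcal X$ is eliminated, then $\mathcal D\setminus\mathcal X$ is correcting afterwards. In particular, $w$ never increases.

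**Lemma 1.** *If $w=0$ or $|\mathcal E|\ge s+1-u$, the main node can recover $\mathbf g$ from the initial responses.*

*Proof.* The rows of $f_{\mathcal E}*\mathbf Z$ lie in $\mathcal C_{L_{\mathcal E}}$. They differ from the rows of $\mathbf Y$ in at most $s-|\mathcal E|\le L_{\mathcal E}$ positions. If $w=0$, the two matrices are equal by (F1). If $|\mathcal E|\ge s+1-u$, then $2(s-|\mathcal E|)\le L_{\mathcal E}$, so unique decoding recovers $f_{\mathcal E}*\mathbf Z$. In both cases, apply (3) with $f=x^{L_{\mathcal E}}f_{\mathcal E}$. ∎

### B. Workers' Reports and Disputes

The protocol runs in *phases*. In each phase, the main node fixes a vector $\boldsymbol\lambda\in\mathbb F^d$ and asks only about the scalars $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_p)=\boldsymbol\lambda^{\mathsf T}\mathbf G$. It also fixes an integer *price* $\pi_j\ge1$ for every worker, which measures the progress made by eliminating that worker. The price of a set is $\pi(\mathcal X)=\sum_{j\in\mathcal X}\pi_j$. The price of a word is the price of its support, which is at least its weight.

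**Definition 3.** A *report* of order $L$ on a set $\mathcal U$ of active workers is a pair $(\mathbf M,\mathbf y)\in\mathbb F^{p\times n}\times\mathbb F^n$, known to the main node, such that

1. $\mathbf M_{i,j}=0$ for $j\notin\mathcal U\cap\mathcal H_i$, and $y_j=0$ for $j\notin\mathcal U$;
2. every row of $\mathbf M$ lies in $\mathcal C_L$;
3. $y_j=(\boldsymbol\gamma\mathbf M)_j$ for every honest worker $j$.

Sample $i$ *occurs* in the report if row $i$ of $\mathbf M$ is nonzero. An *explanation* is a word $\mathbf e$ supported in $\mathcal U$ with $\mathbf y-\mathbf e\in\mathcal C_L$. For an integer $t\ge0$, the report is *$t$-heavy* if it has no explanation of price at most $t$.

Heaviness depends on $\mathcal U$ and $L$, which we regard as part of the report. When $L\ge2t$, there is at most one explanation of weight at most $t$, so heaviness can be tested by bounded-distance decoding.

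Any matrix satisfying conditions 1 and 2 becomes a report after one symbol is requested from each worker in $\mathcal U$. Reports of equal order can be added and subtracted. The initial responses provide the *root report* $(f_{\mathcal E}*\mathbf W,\boldsymbol\lambda^{\mathsf T}\mathbf Y)$, of order $L_{\mathcal E}$ on all active workers.

The next two operations need no communication and make no new sample occur.

**Lemma 2.** *Let $(\mathbf M,\mathbf y)$ be a $t$-heavy report of order $L$ on $\mathcal U$.*

*(a) Let $\mathcal X\subseteq\mathcal U$ satisfy $|\mathcal X|\le L$ and $\pi(\mathcal X)\le\beta$, for an integer $\beta\le t$. Then $(f_{\mathcal X}*\mathbf M,f_{\mathcal X}*\mathbf y)$ is a $(t-\beta)$-heavy report of order $L-|\mathcal X|$ on $\mathcal U\setminus\mathcal X$.*

*(b) Let $2t+1\le L'\le L$. For some $0\le m\le L-L'$, the pair $(x^m*\mathbf M,x^m*\mathbf y)$ is a $t$-heavy report of order $L'$ on $\mathcal U$.*

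**Definition 4.** Let $N\ge3t$ be a power of two. A *$(t,N)$-dispute* consists of a $t$-heavy report of order at least $7t+1$ on a set $\mathcal U$, and a set $\mathcal K$ of active workers called the *committee*, such that

- $|\mathcal K|\le N$ and $|\mathcal U\setminus\mathcal K|\le N$;
- every occurring sample has at least $10t+1$ holders in $\mathcal K$.

The committee need not be contained in $\mathcal U$. A $(t,N)$-dispute is also a $(t',N)$-dispute for $0\le t'\le t$.

The following lemma is the core of the scheme. It preserves the ratio $t/N$ exactly. This matters because a constant-factor loss in each halving would accumulate to a polynomial loss in $s$.

**Lemma 3.** *From a $(2t,2N)$-dispute, the main node can obtain a $(t,N)$-dispute by requesting at most $9N$ symbols. If $t=0$, then $6N$ symbols suffice.*

*Proof.* Let the given dispute be on $\mathcal U$ with committee $\mathcal K$.

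*Step 1: halving the committee.* Split $\mathcal K$ into sets $\mathcal K_1,\mathcal K_2$ of size at most $N$. An occurring sample has at least $20t+1$ holders in $\mathcal K$, hence at least $10t+1$ in one of the two sets.

Keep the rows of the samples that have at least $10t+1$ holders in $\mathcal K_1$, and set the other rows to zero. Request the corresponding report on $\mathcal U$, at a cost of $|\mathcal U|\le4N$ symbols. Subtracting it from the given report yields a second report on $\mathcal U$, whose occurring samples have at least $10t+1$ holders in $\mathcal K_2$.

If both reports had explanations of price at most $t$, their sum would explain the given report at price at most $2t$. So one of them is $t$-heavy. Let $\mathcal K'$ be the corresponding half of the committee. Lemma 2(b) now gives a $t$-heavy report $R=(\mathbf M,\mathbf y)$ on $\mathcal U$ of order exactly $L=7t+1$.

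*Restrictions.* All further reports have order $L$, and only samples with at least $10t+1$ holders in $\mathcal K'$ occur in them. Let $P$ be such a report, and let $\mathcal X$ be a set of active workers with $|\mathcal X\cap\mathcal K'|\le3t$. We build a report $P[\mathcal X]$ on $\mathcal K'\cup\mathcal X$ as follows.

Keep the matrix columns and the received values of $P$ that are indexed by $\mathcal X$, and set everything else to zero. Each occurring sample has at least $L$ holders in $\mathcal K'\setminus\mathcal X$. By (F2), their entries can be chosen so that the row of the sample lies in $\mathcal C_L$. Finally, request the new values from $\mathcal K'\setminus\mathcal X$. This costs at most $N$ symbols, and $P[\mathcal X]$ agrees with $P$ on $\mathcal X$.

*Step 2: splitting the other workers.* Since $|\mathcal U\setminus\mathcal K'|\le3N$, we can partition this set into $\mathcal B_1,\mathcal B_2,\mathcal B_3$, each of size at most $N$. Using at most $2N$ symbols, form
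$$R_1=R[\mathcal B_1],\qquad R_2=R[\mathcal B_2],\qquad R_3=R-R_1-R_2.$$
Then $R_k$ is a report on $\mathcal K'\cup\mathcal B_k$. If one of the three is $t$-heavy, output it with committee $\mathcal K'$. For $t=0$ this always happens, since otherwise $\mathbf y$ would be a sum of three words of $\mathcal C_L$.

*Step 3: collecting the scattered errors.* Otherwise, each $R_k$ has an explanation $\mathbf e_k$ of price at most $t$. Let $\mathcal D$ be the union of their supports, so that $|\mathcal D|\le3t\le N$. Using at most $3N$ symbols, form
$$P_0=\sum_{k=1}^3R_k[\mathcal D],\qquad P_k=R_k-R_k[\mathcal D]\quad(k=1,2,3).$$
For $k\ge1$, $P_k$ is a report on $(\mathcal K'\cup\mathcal B_k)\setminus\mathcal D$. Since $P_0$ agrees with $R$ on $\mathcal D$, it is a report on $(\mathcal K'\setminus\mathcal D)\cup(\mathcal D\cap\mathcal U)$. Each of these four sets has at most $N$ members outside $\mathcal K'$. It remains to show that one of the four reports is $t$-heavy, since we can then output it with committee $\mathcal K'$.

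Suppose instead that they have explanations $\mathbf e'_0,\dots,\mathbf e'_3$, each of price at most $t$. Put $\mathbf e=\mathbf e_1+\mathbf e_2+\mathbf e_3$ and $\mathbf e'=\mathbf e'_0+\dots+\mathbf e'_3$. Because
$$R=R_1+R_2+R_3=P_0+P_1+P_2+P_3,$$
both $\mathbf y-\mathbf e$ and $\mathbf y-\mathbf e'$ lie in $\mathcal C_L$. Their difference has weight at most $7t$, so $\mathbf e=\mathbf e'$ by (F1). Now $\mathbf e$ vanishes outside $\mathcal D$, while $\mathbf e'_1,\mathbf e'_2,\mathbf e'_3$ vanish on $\mathcal D$. Therefore
$$\operatorname{supp}(\mathbf e)\subseteq\operatorname{supp}(\mathbf e'_0)\cap\mathcal D\subseteq\mathcal U.$$
Thus $\mathbf e$ explains $R$ at price at most $t$, a contradiction. ∎

### C. Amortized Elimination Tournament

A $(0,1)$-dispute involves at most two workers. It is settled by a *match*, which follows [4].

**Lemma 4.** *Given a $(0,1)$-dispute, a match eliminates at least one malicious worker and no honest worker. It uses at most $2\lceil\log_2p\rceil$ symbols and at most one local computation. With a vote of at most $\rho-2$ further symbols, every match that uses a local computation eliminates at least $u$ workers.*

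*Proof.* By Lemma 2(b), we may assume that the report has order one. Then the entries in each row of $\mathbf M$ sum to zero, and those of $\mathbf y$ do not. If $\mathbf M=\mathbf 0$, any worker with $y_j\ne0$ is malicious and is eliminated.

Otherwise $\mathcal U=\{j,k\}$ and $\mathbf M_{\cdot,j}=-\mathbf M_{\cdot,k}=\mathbf a\ne\mathbf 0$. Both workers hold all samples in $\mathcal I=\operatorname{supp}(\mathbf a)$, and $y_j$ and $-y_k$ are different claims for $\sum_{i\in\mathcal I}a_i\gamma_i$. Ask both for the sum over one half of $\mathcal I$, and infer their claims for the other half by subtraction. Continue in a half on which they disagree. After at most $\lceil\log_2p\rceil$ steps, they make different claims for a single $\gamma_i$. All claims of an honest worker are true. The main node computes $\mathbf g_i$ and eliminates each of the two workers whose claim is false.

With a vote, the main node first asks the other active holders of sample $i$ for $\gamma_i$. At least $\rho-s=u$ holders claim the true value. If only one value has at least $u$ claimants, that value is true and no computation is needed. Otherwise, the main node computes $\mathbf g_i$, and some false value has at least $u$ claimants. In either case, it eliminates all workers with false claims. ∎

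A *tournament* reuses each dispute for many matches. Define
$$\beta_\ell=\lfloor2^\ell/\Lambda\rfloor,\qquad t_0=0,\qquad t_\ell=2t_{\ell-1}+\beta_\ell.$$
The slack $\beta_\ell$ lets a dispute survive the eliminations made in the first half of its tournament. By induction, $t_\ell\le\ell2^\ell/\Lambda$. Hence
$$t_\ell\le2^\ell-1\quad\text{for }0\le\ell<\Lambda. \tag{4}$$

**Lemma 5.** *Given a $(t_\ell,N)$-dispute with $N\ge2^\ell$, the main node can eliminate workers of total price greater than $2^\ell/\Lambda$ by a sequence of matches. Outside the matches, it requests at most $(9\ell+6)N$ symbols.*

*Proof.* We use induction on $\ell$. For $\ell=0$, repeated use of Lemma 3 gives a $(0,1)$-dispute at a cost of at most $6(N/2+N/4+\dots+1)=6(N-1)$. The match eliminates price at least $1>1/\Lambda$.

Let $\ell\ge1$. Since $t_\ell\ge2t_{\ell-1}$, Lemma 3 gives a $(t_{\ell-1},N/2)$-dispute. Its tournament eliminates a set $\mathcal X$ with $\pi(\mathcal X)>2^{\ell-1}/\Lambda$. If $\pi(\mathcal X)>\beta_\ell$, then $\pi(\mathcal X)>2^\ell/\Lambda$ because prices are integers, and we stop.

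Otherwise $|\mathcal X|\le\pi(\mathcal X)\le\beta_\ell$. Return to the original dispute, apply Lemma 2(a) to $\mathcal X\cap\mathcal U$, and remove $\mathcal X$ from the committee. The resulting report is $2t_{\ell-1}$-heavy. Its order is at least $7t_\ell+1-\beta_\ell\ge14t_{\ell-1}+1$. Each occurring sample keeps at least $10t_\ell+1-\beta_\ell\ge20t_{\ell-1}+1$ holders in the committee.

We therefore have a $(2t_{\ell-1},N)$-dispute among the workers that are still active. A second halving and a second tournament eliminate further price greater than $2^{\ell-1}/\Lambda$. The total cost outside the matches is at most
$$2\Big(\frac{9N}2+(9\ell-3)\frac N2\Big)=(9\ell+6)N.\qquad∎$$

To start a large tournament, the root report must be heavy. With unit prices, this fails when only a few workers disagree with the rest. These few cannot simply be discarded, since they may be the honest ones. We give them high prices instead. A tournament then eliminates either a noticeable fraction of them or many other workers.

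**Lemma 6.** *Let $w\ge1$, and let $\tau\ge0$ be an integer with $3\tau\le L_{\mathcal E}$. Without communication, the main node can choose $\boldsymbol\lambda$ and a set $\mathcal D$, either empty or correcting of size $w$, such that the root report is $\tau$-heavy under the prices*
$$\pi_j=\begin{cases}\lceil(\tau+1)/w\rceil,&j\in\mathcal D,\\1,&j\notin\mathcal D.\end{cases}$$

A phase applies Lemma 6 and runs one tournament. Appendix A shows that each phase reduces the product $L_{\mathcal E}w$ by a factor $1-\Omega(1/\Lambda)$. There are thus $O(\Lambda^2)$ phases, each costing $O(n\Lambda)$ symbols outside the matches.

## IV. Analysis and Discussion

### A. Near-Optimality of the Communication Overhead

At the minimal replication $\rho=s+1$, some assignment forces both a term linear in $n$ and a term of order $s\log p$. The first argument below resembles the adversaries used for parity search problems in decision trees, cf. [11]. The second adapts the symmetrization attack of [4], where it yields a counting bound for fractional repetition over finite alphabets, to linear queries over any field.

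**Theorem 2.** *Let $u=1$ and $m=\big\lfloor\big(p-\binom{r+2}2\big)/s\big\rfloor\ge1$. There is an assignment $\mathbf A\in\mathcal R_{s+1}$ for which*

*(a) every $s$-BGC scheme satisfies $\kappa\ge r+1-c$;*

*(b) every linear $s$-BGC scheme satisfies $\kappa\ge s\big(\log_2(sm/c)-2\big)$.*

*In particular, if $p\ge\max\{n^2,2^{10}\}$, every linear scheme for $\mathbf A$ with $c\le s$ has $\kappa\ge(n+s\log_2p)/13$.*

*Proof.* Let a set $\mathcal Q$ of $s-1$ workers hold all samples, and let $\mathcal V$ consist of the other $r+2$ workers. For each pair in $\mathcal V$, create one *edge sample*, held by that pair and $\mathcal Q$. Assign the remaining samples, of which there are at least $sm$, to $\mathcal Q$ and one fixed pair. We use only partial gradients that are multiples of a fixed nonzero vector, and identify them with scalars.

*(a)* For $k\in\mathcal V$, there is a vector $\mathbf b^{(k)}$, supported on the $n-s$ workers in $\mathcal V\setminus\{k\}$, with $\mathbf W\mathbf b^{(k)}=\mathbf 1$. The row of the edge sample $\{j,k\}$ gives $\mathbf W_{\{j,k\},j}\,b^{(k)}_j=1$, so both factors are nonzero.

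Fix $k\ne k'$ in $\mathcal V$ and put $\mathbf h=\mathbf b^{(k)}-\mathbf b^{(k')}$. Then $\mathbf W\mathbf h=\mathbf 0$ and $h_{k'}\ne0$. The rows $\{j,k'\}$ now show that $h_j\ne0$ for all $j\in\mathcal V$. Scale the initial response of each $j\in\mathcal V$ by $h_j$. An edge sample then contributes opposite nonzero multiples of its value to its two endpoints.

Let $\boldsymbol\delta_v$ be the unit word at $v$. For every simple path $v_0,\dots,v_a$ in $\mathcal V$, we can give nonzero values to its edge samples, and zero to all other samples, so that the true scaled responses on $\mathcal V$ are $\boldsymbol\delta_{v_0}-\boldsymbol\delta_{v_a}$. Extending the path changes only the value of the new edge.

The adversary lets $\mathcal Q$ send zeros throughout and presents $\boldsymbol\delta_{v_0}$ as the scaled initial responses of $\mathcal V$. This is consistent with the values of any path from $v_0$, with malicious set $\mathcal Q\cup\{v_a\}$. Start with $a=0$, and treat the main node's requests one at a time. A request to a worker in $\mathcal V$ *marks* that worker. A local computation marks one of the sample's two holders in $\mathcal V$.

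Keep $v_a$ as the only unmarked vertex of the path: if it is about to be marked, first extend the path to another unmarked vertex. Then answer according to the current values. An extension changes a sample whose two holders in $\mathcal V$ are unmarked, so it is consistent with all earlier answers and local computations. The transcript is thus always that of a legitimate execution.

If $\kappa+c\le r$, at most $r$ vertices are marked, so the extensions are always possible and two unmarked vertices remain at the end. One more extension gives an execution with the same transcript and a different full gradient, a contradiction.

*(b)* Number the holders of the non-edge samples $1,\dots,s+1$. Choose disjoint sets $\mathcal P_1,\dots,\mathcal P_s$ of $m$ such samples each. Let all true partial gradients be zero, and let workers $1,\dots,s$ be malicious.

Worker $j$ maintains a family of vectors in $\mathbb F^p$ with pairwise disjoint supports in $\mathcal P_j$. Each member has entries summing to one and is consistent with all of $j$'s answers. Initially, the family consists of the $m$ unit vectors.

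Suppose a linear function is requested when the family has $k$ members. If it takes the same value on at least $k/2$ members, the worker answers that value and keeps those members. Otherwise, list the members so that equal values are consecutive, and pair the $i$-th with the $(i+\lfloor k/2\rfloor)$-th for $i\le\lfloor k/2\rfloor$. The two values in each pair differ. The worker replaces each pair by the affine combination on which the function vanishes, and answers zero. In both cases, at least $\max\{1,\lfloor k/2\rfloor\}$ members remain.

Let worker $j$ send $\kappa_j$ symbols after its initial response, which counts as one more request. Its final family has at least $m2^{-\kappa_j-2}$ members. The support of each member must contain a locally computed sample. Otherwise, that member could be the true list of partial gradients, with $j$ honest and the other $s$ holders malicious. The transcript would be the same, and the full gradient would be one instead of zero. Since all supports are disjoint, convexity gives
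$$c\ge\sum_{j=1}^sm2^{-\kappa_j-2}\ge sm\,2^{-\kappa/s-2},$$
which proves (b).

Finally, let $p\ge\max\{n^2,2^{10}\}$ and $c\le s$. Then $m\ge\lfloor p/(2n)\rfloor\ge\sqrt p/4$, so (b) gives $\kappa\ge\frac s{10}\log_2p\ge s$. By (a), $n\le\kappa+2s\le3\kappa$. Hence $n+s\log_2p\le13\kappa$. ∎

### B. Figures of Merit

The table lists the worst-case guarantees for arbitrary regular assignments, with $\sigma=s+1-u$.

| Scheme | Local computations | Uplink overhead in symbols |
|---|---|---|
| Jain et al. [5] | $\sigma$ | $(r+2)\sigma\lceil\log_2p\rceil$ |
| Wüllner et al. [7] | $\lfloor s/u\rfloor$ | $n\sigma\lceil\log_2p\rceil$ |
| Theorem 1 | $\sigma$ | $2\sigma\lceil\log_2p\rceil+\min\{(7r+2)\sigma,\,504n\Lambda^3\}$ |
| Theorem 1 with votes | $\lfloor s/u\rfloor$ | the previous entry plus $(\rho-2)\sigma$ |

In both versions, the coefficient of $\log_2p$ is smaller by a factor $(r+2)/2$ than in [5], and by a factor $n/2$ than in [7]. The bound (2) is strictly below (1) whenever $u\le s$, $r\ge1$ and $p>512$. We have not optimized the constant $504$, and the first term of the minimum is the smaller one unless $s$ is very large.

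For $u=1$, $c\le s$ and $p\ge\max\{n^2,2^{10}\}$, Theorems 1 and 2 determine the best overhead of linear schemes, in the worst case over assignments, up to a factor $O(\log^3\rho)$. For fixed $n$ and $p\to\infty$, the gap is a factor $2+o(1)$.

As in [5], $\kappa$ does not count the downlink. The matrices $\mathbf M$ need not be transmitted, since a worker that knows $\mathbf A$ can rebuild them from a broadcast of the main node's choices. The workers do perform more re-encoding than in [5], but they compute no additional partial gradients.

Three questions remain open: whether the factor $\log^3\rho$ can be removed, whether $c\le\lfloor s/u\rfloor$ can be reached for $u>1$ without the cost of the votes, and what the optimal overhead is for $u>1$, where Theorem 2 makes no claim.

## Appendix

### A. Proof of Theorem 1

The main node starts a new phase as long as $w\ge1$, that is, as long as some row of $\mathbf Y$ lies outside $\mathcal C_{L_{\mathcal E}}$. It stops at once, even within a phase, when $|\mathcal E|\ge s+1-u$. Only malicious workers are eliminated, so Lemma 1 gives the correct output on termination.

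Every match eliminates a worker, so there are at most $s+1-u$ matches. By Lemma 4, they cost at most $2(s+1-u)\lceil\log_2p\rceil$ symbols and $s+1-u$ local computations. Votes add at most $(s+1-u)(\rho-2)$ symbols. With votes, each local computation eliminates at least $u$ new malicious workers, so $c\le\lfloor s/u\rfloor$.

It remains to bound the communication outside the matches. We give one type of phase for each term of the minimum in (2), and the scheme uses the type with the smaller bound throughout. At the start of a phase, write $L=L_{\mathcal E}$. Since $|\mathcal E|\le s-u$, we have $L\ge1$. There are $r+1+L$ active workers, and every sample has at least $L+1$ active holders.

*Phases with one match.* Use unit prices, and let $\boldsymbol\lambda$ select a row $\mathbf y$ of $\mathbf Y$ outside $\mathcal C_L$. Take a set $\mathcal J$ of $L$ active workers. The polynomials $f_{\mathcal J\setminus\{j\}}$, $j\in\mathcal J$, form a basis of the polynomials of degree less than $L$. Hence one of them, say $f$, satisfies $\langle\mathbf y,f\rangle\ne0$. Applying $f*$ to the root report gives a $0$-heavy report of order one on a set $\mathcal U$ of $r+2$ workers.

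Let $N$ be the power of two with $N<r+2\le2N$. With committee $\mathcal K=\mathcal U$, we have a $(0,2N)$-dispute. Step 1 in the proof of Lemma 3 costs $r+2$ symbols and already yields a $(0,N)$-dispute, because $\mathcal U\setminus\mathcal K'$ is the other half of the committee. The remaining halvings cost at most $6(N-1)\le6r$ symbols and lead to a match. The total over all phases is at most $(s+1-u)(7r+2)$.

*Phases with a tournament.* Let $\ell\ge0$ be the largest integer for which $\tau=2^\ell-1$ satisfies $10\tau+1\le L$. Then
$$2^\ell\le L<20\cdot2^\ell.$$
In particular $\ell<\Lambda$, and $t_\ell\le\tau$ by (4).

Choose $\boldsymbol\lambda$, $\mathcal D$ and the prices by Lemma 6. Let $N$ be the least power of two with $N\ge n$, so that $N>L\ge\max\{2^\ell,3\tau\}$. With all active workers as the committee, the root report is a $(\tau,N)$-dispute, hence a $(t_\ell,N)$-dispute. Run the tournament of Lemma 5. Outside the matches, it costs at most $(9\ell+6)N\le18n\Lambda$ symbols.

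Suppose the phase runs to completion and eliminates the set $\mathcal X$. Since $\lceil2^\ell/w\rceil\le1+2^\ell/w$,
$$\frac{2^\ell}\Lambda<\pi(\mathcal X)\le|\mathcal X|+\frac{2^\ell}w|\mathcal X\cap\mathcal D|.$$
Dividing by $20\cdot2^\ell$ and using $L<20\cdot2^\ell$ gives
$$\frac{|\mathcal X|}L+\frac{|\mathcal X\cap\mathcal D|}w>\frac1{20\Lambda}.$$
The new values of $L$ and $w$ satisfy $L'=L-|\mathcal X|$ and $w'\le w-|\mathcal X\cap\mathcal D|$. The second relation holds by monotonicity if $\mathcal D$ is empty, and otherwise because $\mathcal D\setminus\mathcal X$ is correcting. Therefore
$$L'w'\le Lw\Big(1-\frac{|\mathcal X|}L\Big)\Big(1-\frac{|\mathcal X\cap\mathcal D|}w\Big)\le Lw\,e^{-1/(20\Lambda)}.$$
At the start of every phase, $1\le Lw\le\rho^2$. The number of phases is thus at most $1+40\Lambda\ln\rho\le28\Lambda^2$. Their total cost outside the matches is at most $504\,n\Lambda^3$.

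Every requested symbol has the form $\sum_ia_i\boldsymbol\lambda^{\mathsf T}\mathbf g_i$, with the sum over samples held by the worker. The scheme is therefore linear. ∎

### B. Proof of Lemma 2

In both parts, the scaled pair is a report of the stated order by (F3). We check heaviness.

*(a)* Suppose $\mathbf e'$ explains the scaled report at price at most $t-\beta$. Set $e_j=e'_j/f_{\mathcal X}(\omega_j)$ for $j\notin\mathcal X$. By (F2), choose the entries of $\mathbf e$ in $\mathcal X$ so that $\mathbf y-\mathbf e\in\mathcal C_{|\mathcal X|}$. We also have
$$f_{\mathcal X}*(\mathbf y-\mathbf e)=f_{\mathcal X}*\mathbf y-\mathbf e'\in\mathcal C_{L-|\mathcal X|}.$$
Every polynomial of degree less than $L$ can be written as $f_{\mathcal X}q_1+q_0$, with $\deg q_1<L-|\mathcal X|$ and $\deg q_0<|\mathcal X|$. Hence $\mathbf y-\mathbf e\in\mathcal C_L$. The word $\mathbf e$ is supported in $\mathcal U$ and has price at most $t$, a contradiction.

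*(b)* Suppose that for every $m$ the scaled report has an explanation of price at most $t$. Divide its $j$-th entry by $\omega_j^m\ne0$. This gives a word $\mathbf e^{(m)}$, supported in $\mathcal U$ and of price at most $t$, with
$$\langle\mathbf y-\mathbf e^{(m)},x^k\rangle=0\quad\text{for }m\le k<m+L'.$$
For $m<L-L'$, the word $x^{m+1}*(\mathbf e^{(m)}-\mathbf e^{(m+1)})$ lies in $\mathcal C_{L'-1}$ and has weight at most $2t\le L'-1$. It is zero by (F1). So all the words $\mathbf e^{(m)}$ are equal, and their common value explains the original report at price at most $t$, a contradiction. ∎

### C. Proof of Lemma 6

Each row of $\mathbf Y$ gives a root report, by taking $\boldsymbol\lambda$ to be a unit vector. If some row has no explanation of weight at most $\tau$, select that row and take $\mathcal D=\emptyset$.

Otherwise, each row $m\in[d]$ has such an explanation $\mathbf e^{(m)}$, which is unique by (F1). Let $\mathcal D_k$ be the union of the supports of $\mathbf e^{(1)},\dots,\mathbf e^{(k)}$. Let $k$ be the first index with $|\mathcal D_k|>\tau$, or let $k=d$ if there is none. In both cases, $|\mathcal D_k|\le2\tau$.

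Choose $\lambda_1,\dots,\lambda_k\in\{\omega_1,\dots,\omega_n\}$ in turn so that each partial sum $\sum_{m'\le m}\lambda_{m'}\mathbf e^{(m')}$ has support exactly $\mathcal D_m$. This is possible because each of the at most $\tau<n$ nonzero entries of $\mathbf e^{(m)}$ forbids one value of $\lambda_m$. Set the remaining entries of $\boldsymbol\lambda$ to zero.

The word $\mathbf e=\sum_m\lambda_m\mathbf e^{(m)}$ explains the root report for $\boldsymbol\lambda$ and has support $\mathcal D_k$. Any explanation of price at most $\tau$ differs from $\mathbf e$ in at most $3\tau\le L_{\mathcal E}$ positions, and so equals $\mathbf e$ by (F1). It therefore suffices to ensure that $\pi(\mathcal D_k)>\tau$.

If $|\mathcal D_k|>\tau$, take $\mathcal D=\emptyset$. Otherwise $k=d$, and we take $\mathcal D=\mathcal D_d$. This set is correcting, so $w\le|\mathcal D|\le\tau$. A correcting set of size $w$ gives every row an explanation of weight at most $\tau$, so by uniqueness it contains $\mathcal D$. Hence $|\mathcal D|=w$, and
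$$\pi(\mathcal D)=w\lceil(\tau+1)/w\rceil>\tau.\qquad∎$$
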